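# Pricing the Cheapest Low-regret Seller

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher uses a bandit algorithm to choose between an ad exchange and its competitor, and her regret is at most $cT^\gamma\log(1/\delta)$ with probability $1-\delta$ for all small $\delta$. Heidari et al. (2016) gave the exchange a pricing algorithm with regret $\tilde O(T^{(1+\gamma)/2})$ and asked whether this is tight. We study how much the exchange can gain by knowing the market and even choosing the publisher's algorithm.

Suppose the competitor's prices are i.i.d. in $[0,1]$ with mean $\mu$ and variance $\sigma^2>0$, and the exchange has value $v\in(\mu,1]$. For $1/2\le\gamma<2/3$, we show that *every* such publisher forces *every* pricing algorithm to have regret at least $(1-o(1))\,\sigma\sqrt{2(v-\mu)/c}\;T^{1-\gamma/2}$. For a known horizon, the leading constant is sharp. In particular, at $\gamma=1/2$ the rate $T^{3/4}$ is optimal against each publisher separately. From $\gamma=2/3$ onward, some publishers allow negative regret.

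## 1. Introduction

A publisher who sends an impression to an ad exchange learns what that exchange pays, and nothing about what its competitor would have paid. She can handle this with a bandit algorithm. The exchange then faces its own problem: it wants almost all of her impressions, at a price as close as possible to the competitor's average.

Heidari, Mahdian, Syed, Vassilvitskii and Yazdanbod (2016) introduced this problem. They assume only that the publisher has a high-probability regret bound of order $T^\gamma$. For the optimal exponent $\gamma=1/2$, their bound on the regret of the exchange is $\tilde O(T^{3/4})$.

A worst-case lower bound would leave much room to improve on this in practice. It might rely on a contrived publisher or a contrived market, whereas an exchange can research its competitor and may know what software the publisher runs. We therefore ask about the *best* case: what is the least regret when the exchange knows the market and the publisher runs the low-regret algorithm most favorable to the exchange?

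At $\gamma=1/2$, these advantages do not improve the exponent in any market with noisy i.i.d. competing prices. The exchange has to pay for the publisher's uncertainty even when it has none of its own. If she has tried the competitor only $n$ times, she cannot rule out, at confidence levels beyond about $e^{-n\epsilon^2/2\sigma^2}$, that it pays $\epsilon$ more than it seems to. Her guarantee must cover that possibility. So either she keeps trying the competitor, or the exchange pays enough to cover her possible error.

The table gives the least expected regret of the exchange over all publishers with a given guarantee. It assumes a known horizon and the market described in the abstract.

| Publisher's regret guarantee | Least regret of the exchange |
|---|---|
| $cT^\gamma\log(1/\delta)$ for all small $\delta$, $\frac12\le\gamma<\frac23$ | $\sigma\sqrt{2(v-\mu)/c}\;T^{1-\gamma/2}$, with sharp constant |
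| $O(T^\gamma\log(1/\delta))$ for all small $\delta$, $\frac23\le\gamma<1$ | $-\Theta(T^\gamma)$ |
| $\tilde O(\sqrt T)$ for $\delta=1/T$ only | $\tilde\Theta(T^{2/3})$ |
| pseudo-regret $O(\sqrt T)$ | $O(\sqrt T\log T)$ |

We also address two other questions left open by Heidari et al. First, an exchange that knows the publisher runs EXP3.P with its standard tuning can achieve expected regret $O(T^{3/4})$ against *adversarial* competing prices (Section 4.3). Second, their heuristic pricing rule, with their tuned parameters and prices capped at 1, has regret $\Omega(T^{0.9})$ against every publisher with $\gamma=1/2$ in the markets above (Section 6).

### 1.1. Related Work

The rate $T^{3/4}$ recurs in later upper bounds for paying a learning agent (Scheid et al., 2024; Zhang et al., 2025). The closest lower bound that we know is due to Lin & Chen (2024). They give a persuasion instance in which, for every strategy of the principal, *some* learner with regret $r$ causes a loss of $\Omega(\sqrt{rT})$. Ma & Zhou (2023) bound the cost of steering an adversarial bandit learner from below, using a particular victim, EXP3. Our lower bound holds for all learners with the stated guarantee and all nondegenerate markets. Work on strategizing against learners (Braverman et al., 2018; Deng et al., 2019) mainly concerns the linear term of the payoff, while ours concerns the next term.

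Our lower bound uses change of measure, as in Lai & Robbins (1985). That light regret tails require exploration is known for non-strategic arms (Gerchinovitz & Lattimore, 2016; Fan & Glynn, 2021; Simchi-Levi et al., 2023). Here one arm sets its rewards adaptively and profits from underpaying, so there is no fixed gap to work with. We instead bound the joint distribution of total payment and exploration.

Our constructions borrow several ideas. The optimal seller combines the logarithmic estimator of Audibert & Bubeck (2010) with centering at an estimated mean, as in Hazan & Kale (2011). Our buyer for EXP3.P resembles the adversary of Dani & Hayes (2006), which holds a sampling probability of EXP3 near a threshold. Our buyer must do so without seeing that probability or the competing prices.

## 2. Model

We call the publisher the *seller*, the exchange the *buyer* ($A$), and the competitor the *outside option* ($B$). In round $t=1,\dots,T$, the buyer sets a price $a_t\in[0,1]$, and the outside price $b_t$ is drawn independently from a distribution $\mathcal D$ on $[0,1]$. The seller picks $X_t\in\{A,B\}$ without seeing either price. She then receives, and observes, the price she picked. The buyer observes only $X_t$.

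Both parties may randomize and may know $T$. The buyer's rule may be tailored to $\mathcal D$ and to the seller's algorithm. We write $\sum_A$ and $\sum_B$ for sums over the rounds with $X_t=A$ and $X_t=B$. Logarithms are natural.

Let $\mathcal D$ have mean $\mu$ and variance $\sigma^2$, and let $v\le1$ be the buyer's value. Unless stated otherwise, $\sigma>0$ (so $0<\mu<1$) and $\Delta:=v-\mu>0$. These quantities stay fixed as $T\to\infty$. The buyer's regret is

$$\mathrm{Reg}=\Delta N+S,\qquad\text{where } N=\#\{t:X_t=B\}\text{ and } S=\sum\nolimits_A(a_t-\mu).$$

The seller's regret is

$$R=\max\Big\{\sum\nolimits_B(a_t-b_t),\ \sum\nolimits_A(b_t-a_t)\Big\}.$$

A seller is **$(r,u)$-safe** if $\Pr[R>r]\le e^{-u}$ against every buyer and every outside distribution on $[0,1]$. She is a **$(c,\gamma)$-seller** if there is a constant $u_0$ such that she is $(cT^\gamma u,u)$-safe for all $T$ and all $u\ge u_0$. She is a **$\gamma$-seller** if this holds for some $c$.

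This is assumption (1) of Heidari et al. with $\delta=e^{-u}$, required only for small $\delta$ and only at the last round. The $\gamma$-sellers that we construct satisfy it even when both price sequences are chosen by an adaptive adversary. Integrating the tail shows that $\mathbb E R\le O(T^\gamma)$ for every $\gamma$-seller.

## 3. Algorithms

Two algorithms will show that our lower bound cannot be improved. The first is a seller who is as cheap as her guarantee permits. She needs no knowledge of the market.

**Algorithm 1: Centered seller.** The parameters are $\xi\in(0,1/4]$ and $\lambda>0$, with $\phi:=\lambda/\xi\le1/4$. Start with $w_{1,A}=w_{1,B}=1$. In round $t$:

1. Let $\pi_{t,i}=w_{t,i}/(w_{t,A}+w_{t,B})$. Pick $i$ with probability $q_{t,i}=\phi+(1-2\phi)\pi_{t,i}$.
2. Let $\bar b_t$ be the average of the outside prices observed before round $t$, or $1/2$ if there are none. Put $y_{t,A}=a_t-\bar b_t$ and $y_{t,B}=b_t-\bar b_t$.
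3. Set $x_{t,i}=\lambda y_{t,i}\mathbf 1[X_t=i]/q_{t,i}$ and $w_{t+1,i}=w_{t,i}(1-x_{t,i})^{-\xi}$.

The update favors a rarely sampled option. Because of the centering, the size of this advantage is governed by the variance of the outside price.

The second algorithm is a buyer that makes no attempt to estimate $\mu$. It only tries to hold the rate of lost rounds near a target $\tau$.

**Algorithm 2: Window buyer.** Let $k=\lceil4\log T\rceil$. The parameter is an integer $m\ge k$, and $\tau:=k/m$. In round $t$:

1. If $t\le m$, or if the seller chose $B$ at least $k$ times in the previous $m$ rounds, offer 1.
2. Otherwise offer 0.

We run this buyer against EXP3.P (Auer et al., 2002), in the form given by Bubeck & Cesa-Bianchi (2012). With two options and parameters $\eta,\beta,\phi$, it starts at $z_1=0$ and picks $B$ with probability $q_t$, where

$$q_t=\phi+\frac{1-2\phi}{1+e^{z_t}},\qquad z_{t+1}=z_t+\eta\left(\frac{a_t\mathbf 1[X_t=A]+\beta}{1-q_t}-\frac{b_t\mathbf 1[X_t=B]+\beta}{q_t}\right).\tag{1}$$

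Suppose $0<\beta\le1$ and $(1+\beta)\eta\le\phi\le1/4$. Section 3.2 of their monograph shows that, against any adaptive adversary, with probability at least $1-\delta$,

$$R\le(2\beta+4\phi)T+\frac{\log2}{\eta}+\frac{\log(2/\delta)}{\beta}.\tag{2}$$

The choice $\beta=0$, $\phi=\eta$ gives plain EXP3.

## 4. Analysis

Our main result is the following.

**Theorem 1.** *Let $1/2\le\gamma<2/3$ and $c>0$, and put*
$$\Gamma_T=\sigma\sqrt{2\Delta/c}\;T^{1-\gamma/2}.$$

*(a) Against every $(c,\gamma)$-seller, every buyer has $\mathrm{Reg}\ge(1-o(1))\Gamma_T$, both in expectation and with probability $1-o(1)$.*

*(b) For every $\xi\in(0,1/4]$ there is a $(c,\gamma)$-seller, not depending on $\mathcal D$ or $v$, against whom a buyer that knows $\mu$ and $\sigma$ achieves $\mathbb E\,\mathrm{Reg}\le(1+2\xi+o(1))\Gamma_T$.*

### 4.1. The Lower Bound

We first show that a buyer who loses few rounds must overpay.

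**Lemma 2.** *Let $0<\xi<1/5$, $u\ge1/(\xi\sigma^2)$, and $2u/(\xi\sigma)^2\le n\le\xi T$. Put $g(n)=\sigma T\sqrt{2u/n}$. For every $(r,u)$-safe seller and every buyer,*
$$\Pr\big[N\le n\ \text{ and }\ S+r<(1-5\xi)g(n)\big]\le3e^{-\xi^2u/4}.$$

**Proof.** Let $\Lambda(\theta)=\log\mathbb E_{b\sim\mathcal D}\,e^{\theta(b-\mu)}$. Let $\mathcal D_\theta$ have density $e^{\theta(b-\mu)-\Lambda(\theta)}$ with respect to $\mathcal D$. Its mean is $\mu+\Lambda'(\theta)$ and its variance is $\Lambda''(\theta)$.

The density lies in $[e^{-|\theta|},e^{|\theta|}]$. Since a variance equals $\min_x\mathbb E(b-x)^2$, we get $e^{-|\theta|}\sigma^2\le\Lambda''(\theta)\le e^{|\theta|}\sigma^2$. Integrating, for $\theta\ge0$,

$$\Lambda'(\theta)\ge e^{-\theta}\sigma^2\theta,\qquad0\le\Lambda(\pm\theta)\le e^{\theta}\sigma^2\theta^2/2.\tag{3}$$

Let $P_\theta$ be the law of the game when the *same* two algorithms face $\mathcal D_\theta$. The *transcript* consists of all pairs $(a_t,X_t)$ together with the outside prices that the seller observed. It determines $N$, $S$ and $M:=\sum_B(b_t-\mu)$. Its likelihood ratio is

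$$dP_\theta/dP_0=\exp(\theta M-N\Lambda(\theta)).\tag{4}$$

Under $P_\theta$, given the transcript, the unobserved outside prices are i.i.d. from $\mathcal D_\theta$. So $\sum_A(b_t-a_t)$ has conditional mean $(T-N)\Lambda'(\theta)-S$ and conditional variance at most $T/4$. If this mean exceeds $r+\sqrt T$, Chebyshev's inequality gives $R>r$ with conditional probability at least $3/4$. Safety therefore implies, for every $\theta$,

$$P_\theta\big[S+r<(T-N)\Lambda'(\theta)-\sqrt T\big]\le2e^{-u}.\tag{5}$$

Now take $\theta=(1-2\xi)\sqrt{2u/n}/\sigma$, which is at most $\xi$. Let $G$ be the event in the lemma. When $N\le n$, (3) gives

$$(T-N)\Lambda'(\theta)\ge(1-\xi)^2(1-2\xi)g(n)\ge(1-4\xi)g(n).$$

The hypotheses on $u$ and $n$ give $\sqrt T\le\xi g(n)$. Hence (5) yields $P_\theta[G]\le2e^{-u}$.

It remains to transfer this bound to $P_0$. By (3) and $e^\xi(1-2\xi)\le1$,

$$n\Lambda(\theta)\le(1-2\xi)u,\qquad n\Lambda(-\xi\theta/2)\le\xi^2u/4.$$

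The first inequality and (4) give

$$P_0[G,\ \theta M\ge-\xi u]\le e^{\xi u+(1-2\xi)u}P_\theta[G]\le2e^{-\xi u}.$$

On the event $\{N\le n,\ \theta M<-\xi u\}$, the ratio (4) with parameter $-\xi\theta/2$ is at least $e^{\xi^2u/2-\xi^2u/4}$. That ratio has mean 1 under $P_0$, so the event has probability at most $e^{-\xi^2u/4}$. Adding the two bounds proves the lemma. ∎

The lemma gives a lower bound for each confidence level separately.

**Theorem 3.** *Let $\log T\le u=o(T)$ and $r\ge0$, and put $L=3(\sigma^2\Delta T^2u/2)^{1/3}$. Against every $(r,u)$-safe seller, every buyer has*
$$\mathrm{Reg}\ge(1-o(1))L-r,$$
*both in expectation and with probability $1-o(1)$.*

**Proof.** For every $n>0$, the AM–GM inequality gives

$$\Delta n+g(n)\ge3\big(\Delta n\,g(n)^2/4\big)^{1/3}=L.$$

Fix $\xi\in(0,1/5)$. Let $n_j=(1+\xi)^jL/(9\Delta)$ for $0\le j\le J$, where $J=\lceil\log9/\log(1+\xi)\rceil$. Each $n_j$ is $\Theta(T^{2/3}u^{1/3})$, which is both $\omega(u)$ and $o(T)$. So Lemma 2 applies to all of them for large $T$. Also, by (5) with $\theta=0$,

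$$\Pr[S+r<-\sqrt T]\le2e^{-u}\le2/T.\tag{6}$$

With probability $1-o(1)$, none of these $J+2$ bad events occurs. There are then three cases.

- If $N\le n_0$, then $\mathrm{Reg}+r\ge(1-5\xi)g(n_0)$, and $g(n_0)=2L/\sqrt3>L$.
- If $n_{j-1}<N\le n_j$, then $\mathrm{Reg}+r\ge\Delta n_j/(1+\xi)+(1-5\xi)g(n_j)\ge(1-5\xi)L$.
- If $N>n_J$, then $\mathrm{Reg}+r\ge L-\sqrt T$.

Since $\sqrt T=o(L)$, we have $\mathrm{Reg}+r\ge(1-5\xi)L$ with probability $1-o(1)$. By (6) and the trivial bound $\mathrm{Reg}\ge-T$, the remaining outcomes contribute at least $-\sqrt T-2$ to $\mathbb E[\mathrm{Reg}+r]$. As $\xi$ was arbitrary, the theorem follows. ∎

**Proof of Theorem 1(a).** Put $\rho=cT^\gamma$, and apply Theorem 3 with

$$u=\sigma T\sqrt{\Delta/2}\;\rho^{-3/2}=\Theta(T^{1-3\gamma/2}),\qquad r=\rho u.$$

Because $\gamma<2/3$, we have $u\ge\max\{u_0,\log T\}$ for large $T$. Substituting gives $r=\Gamma_T/2$ and $L=3\Gamma_T/2$. ∎

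At $\gamma=1/2$ this matches the exponent of Heidari et al. Gradient descent on the price, an idea used by Zhang et al. (2025), gives a short matching upper bound under our definition of a seller.

**Corollary 4.** *Against each $\frac12$-seller, the least expected regret of any buyer is $\Theta(T^{3/4})$. This order is attained by a buyer that knows only $T$.*

**Proof.** Only the upper bound remains. Let $\tau=T^{-1/4}$, and let $a_{t+1}$ be the projection of $a_t+(\mathbf 1[X_t=B]-\tau)/\sqrt T$ onto $[0,1]$. The standard bound for online gradient descent (Zinkevich, 2003) gives

$$\sum_t(\mathbf 1[X_t=B]-\tau)(x-a_t)\le\sqrt T\qquad\text{for all }x\in[0,1].$$

For $x=\mu+\tau\Delta$, this rearranges to

$$\tau\,\mathrm{Reg}\le\tau^2\Delta T+\sqrt T+(1-\tau)\sum\nolimits_B(a_t-\mu).$$

The last sum has expectation $\mathbb E\sum_B(a_t-b_t)\le\mathbb ER\le O(\sqrt T)$. Now divide by $\tau$. ∎

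### 4.2. The Constant Is Sharp

**Proof of Theorem 1(b).** Use Algorithm 1 with $\lambda=(1+\xi)/(cT^\gamma)$. We may assume that $T$ is large, since $R\le T$ and any finite set of horizons can be covered by increasing $u_0$.

Note that $|x_{t,i}|\le\xi$. Put $h=(1+\xi)/(1-\xi)<2$. The coefficients of the power series of $(1-x)^{-\xi}$ are positive and decreasing, so

$$(1-x)^{-\xi}\le1+\xi x+\xi hx^2/2\qquad\text{for }|x|\le\xi.\tag{7}$$

*The seller's guarantee.* Let both prices be chosen by an adaptive adversary. Given the past and the current prices, $1-x_{t,i}$ has mean $1-\lambda y_{t,i}\le e^{-\lambda y_{t,i}}$. Thus $\prod_te^{\lambda y_{t,i}}(1-x_{t,i})$ has mean at most 1. By Markov's inequality, for each $i$, with probability at least $1-\delta/3$,

$$\lambda\sum_ty_{t,i}\le\xi^{-1}\log w_{T+1,i}+\log(3/\delta).\tag{8}$$

Let $W_t=w_{t,A}+w_{t,B}$ and $j=X_t$. We have $|\pi_{t,j}-q_{t,j}|\le\phi\le q_{t,j}$ and $2\lambda\le\phi$. So (7) gives

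$$\xi^{-1}\log\frac{W_{t+1}}{W_t}\le\pi_{t,j}(x_{t,j}+x_{t,j}^2)\le\lambda y_{t,j}+\frac{2\lambda\phi}{q_{t,j}}.\tag{9}$$

The terms of $U=\sum_t\phi/q_{t,X_t}$ lie in $[0,1]$ and have conditional mean $2\phi$. Hence $\mathbb Ee^U\le e^{4\phi T}$, and $U\le4\phi T+\log(3/\delta)$ with probability at least $1-\delta/3$. Summing (9) and using (8), with probability at least $1-\delta$,

$$R\le\Big(\frac1\lambda+2\Big)\log\frac3\delta+\frac{\log2}{\xi\lambda}+8\phi T=\Big(\frac{cT^\gamma}{1+\xi}+2\Big)\log\frac1\delta+O(T^\gamma).$$

The last step uses $\gamma\ge1/2$. The right side is at most $cT^\gamma\log(1/\delta)$ once $T$ and $\log(1/\delta)$ exceed constants depending only on $\xi$, $c$ and $\gamma$. So Algorithm 1 is a $(c,\gamma)$-seller.

*The buyer's regret.* The buyer offers 1 for $t_0=\lceil\lambda^{-1}\log^2T\rceil$ rounds. Afterwards it offers $\mu+\epsilon$, where $\epsilon=\sigma\sqrt{\Delta\lambda/2}$.

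We track the odds $Y_t=w_{t,B}/w_{t,A}$. At most one of $x_{t,A}$ and $x_{t,B}$ is nonzero. By (7) and $(1-x)^\xi\le1-\xi x$,

$$Y_{t+1}\le Y_t\big(1-\xi x_{t,A}+\xi x_{t,B}+\xi hx_{t,B}^2/2\big).$$

Given the past, $x_{t,A}-x_{t,B}$ has mean $\lambda(a_t-\mu)$. Likewise $x_{t,B}^2$ has mean $\lambda^2\sigma_t^2/q_{t,B}$, where $\sigma_t^2=\sigma^2+(\bar b_t-\mu)^2\le1$. Also $Y_t/q_{t,B}\le(1+Y_t)/(1-2\phi)$. Writing $s_t=h\lambda\sigma_t^2/(2-4\phi)$, which is at most $2\lambda$, we obtain

$$\mathbb EY_{t+1}\le\big(1-\xi\lambda(a_t-\mu-2\lambda)\big)\mathbb EY_t+\xi\lambda\,\mathbb Es_t.\tag{10}$$

During the first $t_0$ rounds, $a_t-\mu-2\lambda\ge(1-\mu)/2$. Iterating (10) gives

$$\mathbb EY_{t_0+1}\le e^{-\xi(1-\mu)\log^2T/2}+\frac{4\lambda}{1-\mu}=O(\lambda).$$

The number of outside prices observed by round $t_0$ stochastically dominates a $\mathrm{Binomial}(t_0,\phi)$ variable, whose mean tends to infinity. The successive observed prices are i.i.d. from $\mathcal D$. The strong law and bounded convergence give $\sup_{t>t_0}\mathbb E(\bar b_t-\mu)^2\to0$. Therefore $\bar s:=\sup_{t>t_0}\mathbb Es_t=(h+o(1))\lambda\sigma^2/2$. By (10) and induction, for all $t>t_0$,

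$$\mathbb EY_t\le\max\Big\{\mathbb EY_{t_0+1},\ \frac{\bar s}{\epsilon-2\lambda}\Big\}.\tag{11}$$

The right side is $(h+o(1))\epsilon/\Delta$.

Each of the first $t_0$ rounds costs the buyer at most 1. Each later round costs at most $\epsilon+\Delta(\phi+\mathbb EY_t)$ in expectation, and $\phi=o(\epsilon)$. Hence

$$\mathbb E\,\mathrm{Reg}\le t_0+(1+h+o(1))\epsilon T=t_0+\Big(\frac{\sqrt{1+\xi}}{1-\xi}+o(1)\Big)\Gamma_T.$$

Finally, $\sqrt{1+\xi}/(1-\xi)\le1+2\xi$, and $t_0=o(\Gamma_T)$ because $\gamma<2/3$. ∎

### 4.3. An Uninformed Buyer and the Threshold at 2/3

The order $T^{1-\gamma/2}$ can be reached without knowing the market, and even when outside prices are not stochastic. Let $b_t\in[0,1]$ depend arbitrarily on the past and on $a_t$, though not on the seller's coin in round $t$. Define

$$\mathrm{Reg}^*=\sum_t(v-b_t)-\sum\nolimits_A(v-a_t).$$

This uses the benchmark proposed in Section 5 of Heidari et al. For i.i.d. prices it has the same expectation as $\mathrm{Reg}$. They argue that the benchmark is out of reach for general sellers, and suggest that knowing the seller's algorithm might help. The next theorem confirms this.

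**Theorem 5.** *Let $T\ge2$. Suppose the seller runs (1) with $0\le\beta\le2\eta$ and $(1+\beta)\eta\le\phi\le2\eta$. If $k\le m\le1/(64\eta)$, then against every adaptive outside option, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Reg}^*\le5\tau T+\frac{16\beta T}{\tau}+\frac{\log(32/\tau)}{\eta}+2.$$

**Proof.** The hypotheses give $64\eta\le\tau\le1$, so $\beta\le\tau$ and $\phi\le\tau/32$. Note that $\log q_t$ is a decreasing, 1-Lipschitz function of $z_t$. Writing $\tilde q_t=\min\{q_t,1/4\}$, we have

$$\tilde q_{t+1}\ge e^{-2\eta a_t}\tilde q_t.\tag{12}$$

Indeed, if $q_t\le1/2$, then (1) gives $z_{t+1}-z_t\le2\eta a_t$. If $q_t>1/2$, then $z_t<0$, so $z_{t+1}\le\eta(1+\beta)/\phi\le1$ and $q_{t+1}>1/4$. By (12), $\tilde q$ drops by a factor of less than 2 in any $m$ rounds.

For $t>m$, let $C_t$ be the number of choices of $B$ in rounds $t-m,\dots,t-1$. Let $Q_t$ be the sum of $q_s$ over the same window. Both $e^{C_t-2Q_t}$ and $e^{Q_t/2-C_t}$ are products of factors with conditional mean at most 1. So with probability at least $1-2Te^{-k/2}\ge1-2/T$, every $t\in(m,T]$ satisfies

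$$C_t\le2Q_t+k/2\qquad\text{and}\qquad Q_t\le2C_t+k.\tag{13}$$

Let $t^*+1$ be the first $t$ at which (13) fails, with $t^*=T$ if it never does. The event $\{t\le t^*\}$ is determined before round $t$.

*Claim 1: $q_t\ge\tau/16$ for all $t\le t^*+1$.* For $t\le m+1$ this follows from (12). We continue by induction, taking $m<t\le t^*$. If $q_t\ge\tau/8$, then $q_{t+1}\ge\tau/16$ by (12). If $q_t<\tau/8$, then $q_s<\tau/4$ throughout the preceding window. So $Q_t<k/4$, and $C_t<k$ by (13). The buyer therefore offers 0, and (12) gives $q_{t+1}\ge q_t$.

*Claim 2: if $t\le t^*$ and $a_t=0$, then $q_t\le5\tau$.* Here $C_t<k$, so $Q_t<3k$, and some round $s$ of the window has $q_s<3\tau$. By (1) and Claim 1,

$$z_s-z_t\le16\eta(k+\beta m)/\tau\le32\eta m\le1/2.$$

Hence $q_t\le3e^{1/2}\tau\le5\tau$.

Round $t$ contributes $(a_t-b_t)+\mathbf 1[X_t=B](v-a_t)$ to $\mathrm{Reg}^*$. Take $t\le t^*$, and let $\mathbb E_t$ denote expectation given the past and the current prices. By Claim 2 and $v\le1$, the second term has conditional mean at most $5\tau$. For the first term, (1) and Claim 1 give

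$$a_t-b_t\le\eta^{-1}\mathbb E_t[z_{t+1}-z_t]+16\beta/\tau.$$

Sum over $t\le t^*$ and take expectations, so that the increments of $z$ telescope. Claim 1 and $\phi\le\tau/32$ give $z_{t^*+1}\le\log(32/\tau)$. Each round after $t^*$ contributes at most 1, so these rounds add at most 2 in expectation. ∎

The standard tuning of EXP3.P is $\beta=\sqrt{\log2/(2T)}$, $\eta=0.95\beta$ and $\phi=1.05\beta$. For large $T$, Theorem 5 with $m=\lceil kT^{1/4}\rceil$ then gives expected regret $O(T^{3/4})$. Other tunings give the following.

**Corollary 6.** *(a) For $1/2\le\gamma<1$, there is a $\gamma$-seller against whom Algorithm 2 has $\mathbb E\,\mathrm{Reg}^*\le O(T^{1-\gamma/2})$ for every adaptive outside option.*

*(b) For $2/3\le\gamma<1$ and a fixed i.i.d. market, some $\gamma$-seller and some buyer have $\mathbb E\,\mathrm{Reg}\le-\Omega(T^\gamma)$. Against every $\gamma$-seller, every buyer has $\mathbb E\,\mathrm{Reg}\ge-O(T^\gamma)$.*

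**Proof.** For (a), take $\eta=T^{-1/2}$, $\phi=2\eta$, $\beta=T^{-\gamma}$ and $m=\lceil kT^{\gamma/2}\rceil$. Apply (2) and Theorem 5 for large $T$.

The last statement of (b) holds because $\mathbb E\,\mathrm{Reg}\ge\mathbb ES=-\mathbb E\sum_A(b_t-a_t)\ge-\mathbb ER$.

For the first statement, start with the pair from (a) for exponent $2/3$. It has $\mathbb E\,\mathrm{Reg}\le O(T^{2/3})$ and $\mathbb ES\ge-O(T^{2/3})$, so $\mathbb EN=O(T^{2/3})$. The buyer's expected total payment, $\mathbb E[S+\mu(T-N)]$, is therefore $(\mu+o(1))T$.

Let $d=CT^{\gamma-1}$ for a constant $C$. Modify the seller so that she feeds $\min\{1,a_t/(1-d)\}$ to her algorithm in place of $a_t$. This raises her regret bound by at most $dT$, so she is a $\gamma$-seller. Let the buyer multiply its offers by $1-d$. The selections are unchanged, and the buyer saves $(\mu+o(1))CT^\gamma$ in expectation. A large enough $C$ proves the claim. ∎

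## 5. Extensions

Here we take $\gamma=1/2$ and show that each main assumption behind the $T^{3/4}$ lower bound is needed.

**One confidence level.** Suppose the seller promises regret $\tilde O(\sqrt T)$ only for $\delta=1/T$. Theorem 3 still gives every buyer regret $\Omega(T^{2/3}\log^{1/3}T)$.

This is tight up to logarithms. With probability $1-1/T$, the SAO algorithm of Bubeck & Slivkins (2012) has regret $\tilde O(\sqrt T)$ against an adaptive adversary. With the same probability, on i.i.d. rewards it pulls an arm with gap $\epsilon$ only $\tilde O(\epsilon^{-2})$ times. Against this seller, the constant price $\mu+T^{-1/3}$ has expected regret $\tilde O(T^{2/3})$.

**No confidence level.** Plain EXP3 with $\eta=T^{-1/2}$ has pseudo-regret $O(\sqrt T)$, meaning that her expected regret against each fixed option is $O(\sqrt T)$ (Auer et al., 2002). Theorem 5 with $\beta=0$ and $m=\lfloor\sqrt T/64\rfloor$ gives the buyer expected regret $O(\sqrt T\log T)$. So a publisher who switches from EXP3 to EXP3.P raises the least expected regret of the exchange from $\tilde O(\sqrt T)$ to $\Theta(T^{3/4})$.

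**Full feedback.** Suppose the seller sees both prices after each round. Exponential weights with rate $T^{-1/2}$ then satisfies the tail bound of a $\frac12$-seller, by Azuma's inequality. Let the buyer offer 1 for $\lceil2\sqrt T\log T/(1-\mu)\rceil$ rounds and $\mu$ afterwards. By Hoeffding's inequality, in each later round its cumulative lead is at least $\sqrt T\log T$, except with probability $e^{-2\log^2T}$. With such a lead, the seller picks $B$ with probability at most $1/T$. The expected regret is thus $O(\sqrt T\log T)$.

**Noiseless outside option.** Suppose $\sigma=0$, and use the pair from Section 4.2 with $\epsilon=3\lambda$. After one observation we have $\bar b_t=\mu$, so $\bar s\le2\lambda(1-\phi)^{t_0}=O(\lambda^2)$. Now (11) gives $\mathbb EY_t=O(\lambda)$ for $t>t_0$. The expected regret is $O(t_0+\lambda T)=O(\sqrt T\log^2T)$.

## 6. The Heuristic Algorithm

Heidari et al. also propose a heuristic and leave its analysis open. It starts at price $1/2$. It multiplies the price by $1+t^{-\alpha_1}$ after losing round $t$, and divides it by $1+t^{-\alpha_2}$ after winning. We cap the price at 1 to keep it in the model.

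With $(\alpha_1,\alpha_2)=(0.1,0.5)$, the heuristic beat their binary search in simulations at $T=10^6$. The next result shows that the capped rule with these parameters has regret $\Omega(T^{0.9})$, well above the optimal $T^{3/4}$. The reason is that it loses too few rounds.

**Corollary 7.** *Let $0<\alpha_1<\alpha_2<1$ and $d:=\alpha_2-\alpha_1<1/2$. Against every $\frac12$-seller, the capped heuristic has $\mathbb E\,\mathrm{Reg}=\Omega(T^{1/2+d})$.*

**Proof.** Let $N'$ count the lost rounds in which the cap does not bind. Each raises the log-price by at least $T^{-\alpha_1}\log2$. The won rounds lower it by $O(T^{1-\alpha_2})$ in total, and it never exceeds 0. Hence $N'=O(T^{1-d})$.

When the cap binds, $a_t\ge1-t^{-\alpha_1}$. So all but $O(1)$ of these rounds have $a_t-\mu\ge(1-\mu)/2$. With probability $1-o(1)$,

$$\sum\nolimits_B(a_t-\mu)\le R+M\le O(\sqrt T\log T),$$

by safety and $\mathbb EM^2\le T$. Every term of this sum is at least $-1$, so $N-N'=O(N'+\sqrt T\log T)$. Thus, for some constant $C$, we have $N\le n:=CT^{1-d}$ with probability $1-o(1)$.

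Apply Lemma 2 with $\xi=1/10$, $u=\sigma^2T/(8c^2n)$ and $r=c\sqrt T\,u$. Its hypotheses hold for large $T$, because $u=\Theta(T^d)$ and $0<d<1/2$. With probability $1-o(1)$,

$$\mathrm{Reg}\ge S\ge\tfrac12g(n)-r=\frac{\sigma^2T^{3/2}}{8cn}=\Omega(T^{1/2+d}).$$

By (6) at level $u=\log T$, the remaining outcomes contribute at least $-O(\sqrt T\log T)$ to the expectation. ∎

## 7. Future Directions

We have determined the least regret of a buyer over all sellers with a given high-probability guarantee. The pair that attains the sharp constant knows the horizon, and its buyer knows $\mu$ and $\sigma$. We have not shown that the constant is attainable without this knowledge. It would also be interesting to let the competitor price strategically. Theorem 1 suggests that it can raise its rival's costs by adding variance to its prices while leaving their mean unchanged.
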